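# STOCHASTIC INDEPENDENCE AND CAUSAL INDEPENDENCE WITHOUT DISCRETE TIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Spohn (1980) showed that, in discrete time and under an indeterminism assumption, the blocks of a partition of factors are stochastically independent iff they are causally independent of one another iff they are shieldable from one another. This paper determines what remains true when time is an arbitrary linear order. The first equivalence holds for every order, provided only that a zero-one law holds. Under the indeterminism assumption used in Spohn's proof, the second holds for every order if the factors are finite-valued; for unrestricted factors it holds exactly for those orders which contain no copy of the rationals. Under that assumption, and in part under a weaker one, the equivalences are strengthened to global Markov properties.

## 1. INTRODUCTION

Things which have no causal bearing on each other are commonly expected to be stochastically independent. Spohn (1980) made a theorem of this expectation. He defined causal independence and the weaker relation of shieldability in probabilistic terms. He proved that both hold between sets of factors just when they hold between the members (his Theorem 3), and that both yield the same partitions of the factors as stochastic independence does (his Theorem 5). He assumed a strong form of indeterminism and a time order embeddable in the integers, and he regarded the latter as essential for the partition theorem.

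Much has been added since. For finitely many factors, the partition theorem is a special case of the global Markov property of directed graphs (Verma and Pearl (1988), Lauritzen et al. (1990)) and of chain graphs (Frydenberg (1990)). Montague and Rajaratnam (2018) treat infinite undirected graphs. Florens and Mouchart (1982) and Eichler (2012) treat noncausality in integer time, using conditions of measurable separability and conditions on the remote past. In real time there are theories for semimartingales, point processes, and stochastic differential equations (Florens and Fougère (1996), Didelez (2008), Boeken and Mooij (2026)). These use other notions of noncausality, and their passage from local to global statements rests on an assumed dynamics. I know of no result which says, without any dynamics, for which time orders causal relations between factors entail the expected stochastic independences.

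My aim is to answer this question. The answer separates Spohn's two relations. For causal independence the order of time is irrelevant. For shieldability the dividing line is whether the order is *scattered*, i.e., contains no copy of the rationals. Scattered orders include all subsets of the integers, all well-orders, their reverses, and all ordered sums of scattered orders over scattered orders.

Section 2 fixes the framework and compares the assumptions on the probability measure. Section 3 introduces the causal concepts. Section 4 states and discusses the main results, and all proofs of theorems are collected in Section 5. Some assumption on the measure is unavoidable, and those used here exclude processes like Brownian motion; I return to this at the end of Section 4.

## 2. CONDITIONAL INDEPENDENCE AND DEGREES OF INDETERMINISM

Let $I$ be any set of *factors*, each with a measurable space of values, and let $P$ be a probability measure on the product of these spaces. For $K\subseteq I$, let $\mathfrak A_K$ be the σ-algebra generated by $K$, let $\bar{\mathfrak A}_K$ be its augmentation by the $P$-null sets, and let $P_K$ be the marginal. Conditioning on $K$ means conditioning on $\mathfrak A_K$.

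Each factor $i$ has a time $\tau_i$ in a linearly ordered set $T$. Several factors, or none, may have a given time. For $C\subseteq T$ put $K_C=\{i\in K:\tau_i\in C\}$; the sets $K_{<t}$, $K_{=t}$, $K_{\le t}$, and $K_{\ge t}$ are understood accordingly.

I write $K\perp L/M$ for independence of $\mathfrak A_K$ and $\mathfrak A_L$ given $\mathfrak A_M$. Equivalently, $P(A\mid L\cup M)=P(A\mid M)$ for all $A\in\mathfrak A_K$. The following standard rules hold for every $P$ (Dawid (1979), Spohn (1980)) and will be used freely:

- symmetry in $K$ and $L$;
- *decomposition and weak union*: $K\perp L\cup L'/M$ implies $K\perp L/M$ and $K\perp L/M\cup L'$;
- *contraction*: $K\perp L/M$ and $K\perp L'/M\cup L$ imply $K\perp L\cup L'/M$;
- $K\perp L/M$ holds if it holds for all finite subsets of $K$;
- $K\perp L/M_\alpha$ for an upward directed family $(M_\alpha)$ implies $K\perp L/\bigcup M_\alpha$.

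I also use that conditional expectations converge in mean along upward or downward directed families of augmented σ-algebras.

DEFINITION 1. $P$ is

(a) *strictly indeterministic* iff $P(A\cap B)>0$ for all nonnull $A\in\mathfrak A_K$ and $B\in\mathfrak A_L$ with $K,L$ disjoint;

(b) *strongly indeterministic* iff $P_K\otimes P_L\ll P_{K\cup L}$ for all disjoint $K,L$;

(c) *separated* iff $\bar{\mathfrak A}_K\cap\bar{\mathfrak A}_L=\bar{\mathfrak A}_{K\cap L}$ for all $K,L$.

Here $K$ and $L$ may be infinite. The *tail* of $K$ is $\bigcap_F\bar{\mathfrak A}_{K\setminus K_F}$, where $F$ runs through the finite subsets of $T$. The set $K$ *obeys the zero-one law* iff every event in its tail has probability 0 or 1.

Condition (a) is Spohn's official definition. In proving his Theorem 1(e), on which his causal theorems depend, he strengthens it: there are to be regular conditional probabilities given $K$ which, outside a single null set, are positive on all nonnull events of $\mathfrak A_L$. This implies (b) by Fubini's theorem. For countably many standard Borel factors it is equivalent to (b), by uniqueness of disintegration.

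Condition (c) is the measurable separability of Florens, Mouchart, and Rolin (1990), required for all sets of factors; see also Dawid (1980). It covers, for instance, every Gaussian family whose covariance is a bounded and boundedly invertible operator on $\ell^2(I)$. Indeed, conditioning on $K$ is then the second quantization of the projection $\pi_K$ onto the closed span of the centered variables in $K$ (Janson (1997, Ch. 4)), and $(\pi_K\pi_L)^n$ tends strongly to $\pi_{K\cap L}$.

All three conditions pass to marginals. They are related as follows.

THEOREM 1.

(a) If $P$ is strongly indeterministic, it is strictly indeterministic and separated. If it is strictly indeterministic or separated, every set of factors obeys the zero-one law.

(b) If $P$ is separated, then $\bigcap_\alpha\bar{\mathfrak A}_{K_\alpha}=\bar{\mathfrak A}_{\bigcap_\alpha K_\alpha}$ for every nonempty family $(K_\alpha)$.

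(c) Let $P$ be separated and $J,K,M$ pairwise disjoint. If $j\perp k/(J\cup K\cup M)\setminus\{j,k\}$ for all $j\in J$ and $k\in K$, then $J\perp K/M$.

Part (c) is the infinite intersection property of Spohn's Theorem 2(d) and of Montague and Rajaratnam (2018). Part (b) explains why it needs no additional mixing assumption here.

## 3. CAUSAL INDEPENDENCE AND SHIELDABILITY: DEFINITIONS

Spohn's definitions make sense for every $T$, and I adopt them unchanged.

DEFINITION 2. Let $J,K$ be disjoint.

(a) $J$ is *causally independent* of $K$, written $J\perp_cK$, iff $J_{\ge t'}\perp K_{\le t}/L$ whenever $t\le t'$ and
$$I_{\le t}\setminus(J_{\ge t'}\cup K_{\le t})\subseteq L\subseteq I_{\le t'}\setminus(J_{\ge t'}\cup K_{\le t}).$$

(b) $J$ is *shieldable* from $K$, written $J\perp_sK$, iff $J_{=t}\perp K_{\le t}/I_{\le t}\setminus(J_{=t}\cup K_{\le t})$ for all $t$.

(c) A partition of $I$ is a $\perp$*-partition* iff $Y\perp I\setminus Y$ for each of its blocks $Y$; likewise for $\perp_c$ and $\perp_s$.

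For single factors, both $i\perp_cj$ and $i\perp_sj$ hold trivially if $\tau_i<\tau_j$. Otherwise:

(3.1) $i\perp_cj$ iff $i\perp j/L$ for all $L$ with $I_{\le\tau_j}\setminus\{i,j\}\subseteq L\subseteq I_{\le\tau_i}\setminus\{i,j\}$;

(3.2) $i\perp_sj$ iff $i\perp j/I_{\le\tau_i}\setminus\{i,j\}$.

By decomposition and weak union, both relations pass to subsets of $J$ and $K$. For the same reason every $\perp$-partition is a $\perp_c$-partition, and every $\perp_c$-partition is a $\perp_s$-partition.

Only the converses are at issue, and they can fail. Let two processes in integer time both display, at every time, the result of one and the same coin toss. Each is determined by its own past and so is causally independent of the other. Their dependence resides in their tails.

To cover conditional independence as well, I use the moral graphs of Lauritzen et al. (1990) and Frydenberg (1990). Let $*$ stand for $c$ or $s$. Write $j\to_*i$ iff $i\ne j$ and not $i\perp_*j$. Then $\tau_j\le\tau_i$, and the arrows between simultaneous factors are symmetric. The $*$*-ancestors* of a set are its members and all factors from which finitely many arrows $\to_*$ lead into it.

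DEFINITION 3. Distinct factors $j,k\in I'\subseteq I$ are $*$*-linked in* $I'$ iff $j\to_*k$, or $k\to_*j$, or

- for $*=c$: $j\to_cl$ and $k\to_cl$ for some $l\in I'$;
- for $*=s$: $j\to_sl_1\to_s\dots\to_sl_n$ and $k\to_sl_n$ for some simultaneous $l_1,\dots,l_n\in I'$ ($n\ge1$) later than $j$ and $k$.

$P$ is $*$*-Markov* iff the following holds for all pairwise disjoint $J,K,M$, with $I'$ the set of $*$-ancestors of $J\cup K\cup M$: if every finite path of $*$-links in $I'$ from $J$ to $K$ meets $M$, then $J\perp K/M$.

Taking $M=\emptyset$ gives a principle of the common cause: under a $*$-Markov measure, two sets without a common $*$-ancestor are independent. In particular, every $\perp_*$-partition is then a $\perp$-partition.

## 4. CAUSAL INDEPENDENCE AND SHIELDABILITY: THE ROLE OF TIME

First, Spohn's Theorem 3 needs only separatedness.

THEOREM 2. Let $P$ be separated and $T$ arbitrary. For $*=c,s$ and disjoint $J,K$, we have $J\perp_*K$ iff $j\perp_*k$ for all $j\in J$ and $k\in K$.

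For partitions into causally independent blocks, much less will do.

THEOREM 3. Let $P$ and $T$ be arbitrary.

(a) Each block $Y$ of a $\perp_c$-partition is independent of $I\setminus Y$ conditional on the tail of $Y$. Consequently, a partition all of whose blocks, with at most one exception, obey the zero-one law is a $\perp$-partition iff it is a $\perp_c$-partition.

(b) If $Y$ violates the zero-one law, then one can reorder $T$ and adjoin a set $X$ of binary factors so that $\{X,Y\}$ is a $\perp_c$-partition of $X\cup Y$ but not a $\perp$-partition.

Thus the coin toss of Section 3 shows the only way in which causally independent blocks can be dependent, namely through their tails. By (b), the zero-one law is the weakest condition on $Y$ which works for all time orders and all partners $X$. By Theorem 1(a), Spohn's official definition of indeterminism already implies it.

THEOREM 4. If $P$ is separated, it is $c$-Markov, whatever the order $T$.

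Theorems 3 and 4 succeed because (3.1) lets us leave out intermediate factors. We can therefore advance through finitely many times and pass to the limit afterwards. In (3.2) the entire past must be kept, and the matter is harder.

THEOREM 5. $P$ is $s$-Markov in each of the following cases:

(a) $P$ is strongly indeterministic, all factors are finite-valued, and $T$ is arbitrary;

(b) $P$ is separated, all factors are finite-valued, and $T$ is scattered;

(c) $P$ is strongly indeterministic, the factors are arbitrary, and $T$ is scattered.

By (a), discreteness of time can simply be deleted from Spohn's partition theorem, under the assumption his proof uses, if the factors are finite-valued. For general factors the exact boundary is this.

THEOREM 6. For a linear order $T$, the following are equivalent, where (b)–(d) refer to all systems of factors with times in $T$:

(a) $T$ is scattered;

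(b) for every separated $P$, the $\perp$-, $\perp_c$-, and $\perp_s$-partitions coincide;

(c) the same is true for every strongly indeterministic $P$;

(d) every strongly indeterministic $P$ is $s$-Markov.

The counterexample for non-scattered orders has countably many standard Borel factors, so it meets Spohn's strengthened assumption in its original form. In it, information about an initial factor enters the later process immediately after a random irrational moment. Whenever a factor carries this information, some earlier factor has carried it already. Hence the process is shieldable from the initial factor and yet depends on it. The work lies in reconciling this with strong indeterminism.

Two limits of these results should be stated. First, they give nothing for a Brownian path, whose tail is its whole σ-algebra. There the partition theorem is false: two copies of the same path form a $\perp_c$-partition, since either copy before $t$ determines the other up to and including $t$. Secondly, I do not know whether scatteredness is necessary in Theorem 5(b).

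## 5. PROOFS

*Proof of Theorem 1.* (a) Strong indeterminism clearly implies strict indeterminism. To see that it implies separatedness, let bounded functions $f(x_K)$ and $g(x_{K\cap L},x_{L\setminus K})$ agree $P$-a.s. They then agree $P_K\otimes P_{L\setminus K}$-a.s. Integrating out $x_{L\setminus K}$ shows that $f$ is a.s. a function of $x_{K\cap L}$.

Now let $B$ be in the tail of $K$. Every event can be approximated by events depending on finitely many factors. So we can choose successively disjoint finite sets $F_n\subseteq T$ and events $B_n$ with

(5.1) $B_n\in\mathfrak A_{K_{F_n}}$ and $P(B\triangle B_n)<2^{-n}$.

Then $B=\limsup B_{2n}=\limsup B_{2n+1}$ a.s. Thus two disjoint sets of factors each determine $B$, and either hypothesis forces $P(B)\in\{0,1\}$.

(b) Let $M=\bigcap K_\alpha$ and let $B$ lie in every $\bar{\mathfrak A}_{K_\alpha}$. Then $B\in\bar{\mathfrak A}_{I\setminus\{i\}}$ for each $i\notin M$. By separatedness, $B\in\bar{\mathfrak A}_{I\setminus H}$ for each finite $H\subseteq I\setminus M$. Choose disjoint finite $H_n\subseteq I\setminus M$ and $B_n\in\mathfrak A_{M\cup H_n}$ with $P(B\triangle B_n)<2^{-n}$. Both $M\cup\bigcup H_{2n}$ and $M\cup\bigcup H_{2n+1}$ determine $B$, so $B\in\bar{\mathfrak A}_M$.

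(c) Fix $j\in J$ and $A\in\mathfrak A_{\{j\}}$, and put $N=(J\cup K\cup M)\setminus\{j\}$. Then $P(A\mid N)$ is $\bar{\mathfrak A}_{N\setminus\{k\}}$-measurable for every $k\in K$. By (b), $j\perp K/N\setminus K$. Repeating the argument with $A\in\mathfrak A_K$, and removing the $j\in J$, gives $J\perp K/M$. □

*Proof of Theorem 2.* Only "if" needs proof, and for $\perp_s$ it is Theorem 1(c).

For $\perp_c$, take $t,t',L$ as in Definition 2(a). Put $J_0=J_{=t}$ if $t=t'$, and $J_0=\emptyset$ otherwise. Theorem 1(c) gives $J_0\perp K_{\le t}/L$. Let $j_1,\dots,j_n$ be distinct members of $J_{\ge t'}\setminus J_0$ in temporal order. As $L\cup J_0\cup K_{\le t}$ includes $I_{\le t}$, (3.1) and Theorem 1(c) give
$$j_m\perp K_{\le t}/L\cup J_0\cup\{j_1,\dots,j_{m-1}\}.$$
Contraction and passage from finite subsets yield $J_{\ge t'}\perp K_{\le t}/L$. □

*Proof of Theorem 3(a).* Put $X=I\setminus Y$, fix a finite $F\subseteq T$, and let $Y'=Y\setminus Y_F$. We show that $X\perp Y_F/Y'$.

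Call $Z=J_{=u}$ a *piece* if $J$ is a block other than $Y$ and $u\in T$. Let $t$ be the greatest member of $F$ with $t\le u$, if there is one. Let $N\subseteq X_{\le u}\setminus Z$, and assume, if $t$ exists, that $N\supseteq J_{\le t}\setminus Z$. I claim that

(5.2) $Z\perp Y_F/Y'\cup N$.

From $Y\perp_cX$, with both times equal to $u$, we have $Y_{\ge u}\perp X_{\le u}/Y_{<u}$. By weak union,
$$P(A\mid Y\cup N)=P(A\mid Y_{\le u}\cup N)\qquad\text{for }A\in\mathfrak A_Z.$$
If $t$ does not exist, then $Y_{\le u}\subseteq Y'$, and (5.2) follows. Otherwise put $L=(Y_{\le u}\cup N)\setminus(I\setminus J)_{\le t}$. This set is admissible in the definition of $J\perp_cI\setminus J$ for the times $t\le u$. Hence $P(A\mid Y_{\le u}\cup N)=P(A\mid L)$. Since $L\subseteq Y'\cup N$, (5.2) follows again.

Now $F$ divides $T$ into finitely many consecutive stretches: its points, and the intervals before, between, and after them. Let $C$ be the union of the first few stretches, and suppose $X_C\perp Y_F/Y'$; this is trivial for $C=\emptyset$. Take distinct pieces $Z_1,\dots,Z_n$ from the next stretch, in temporal order. Then (5.2) applies to $Z_m$ with $N=X_C\cup Z_1\cup\dots\cup Z_{m-1}$. By contraction and passage from finite subsets, we may add the whole stretch to $C$. After finitely many steps we have $X\perp Y_F/Y'$.

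As $F$ was arbitrary, $P(A\mid Y)$ is measurable with respect to the tail of $Y$ for every $A\in\mathfrak A_X$. This is the first assertion. For the second, each non-exceptional block is independent of its complement. So any finitely many such blocks and the exceptional one are mutually independent, and the exceptional block is independent of its complement too. □

*Proof of Theorem 3(b).* Take a tail event $B$ of $Y$ with $0<P(B)<1$, and sets $F_n$ as in (5.1). Infinitely many of them are nonempty; discard the others. Reorder $T$ so that $\dots<F_2<F_1$ and all remaining times come after $F_1$. There is now no first time, and $B\in\bar{\mathfrak A}_{Y_{<t}}$ for all $t$.

Let $X$ have one factor at each time, a.s. equal to $1_B$. Every conditioning set occurring in $X\perp_cY$ or $Y\perp_cX$ includes some $X_{<t}$ or some $Y_{<t}$, and hence determines all of $X$. So both relations hold, while $X\perp Y$ fails. □

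Both Markov properties reduce to a statement about pairs. The last step of the reduction is the usual passage from the pairwise to the global property, in the form given by Montague and Rajaratnam (2018).

LEMMA 1. Consider a class of separated systems which is closed under taking marginals. Suppose that in each of them

(5.3) $j\perp k/I\setminus\{j,k\}$ whenever $j\ne k$ are not $*$-linked in $I$.

Then each of them is $*$-Markov.

*Proof.* Let $J,K,M,I'$ satisfy the hypothesis in Definition 3. First, if $i,j\in I'$ and $i\perp_*j$, then this also holds in the marginal system $I'$. We may assume $\tau_j\le\tau_i$. Let $L$ be a conditioning set required by (3.1) or (3.2) for the system $I'$. Put $N=(I\setminus I')_{\le\tau_j}$ if $*=c$, and $N=(I\setminus I')_{\le\tau_i}$ if $*=s$.

No arrow enters $I'$ from outside, so $i\perp_*k$ for each $k\in N\cup\{j\}$. By (3.1) or (3.2) in the system $I$,
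$$i\perp k/(L\cup N\cup\{j\})\setminus\{k\}.$$
Theorem 1(c) gives $i\perp N\cup\{j\}/L$, and so $i\perp j/L$.

Thus the marginal system has no new arrows, and (5.3) gives $j\perp k/I'\setminus\{j,k\}$ for all pairs not $*$-linked in $I'$. Let $J'$ consist of the factors reachable from $J$ by paths of links in $I'$ avoiding $M$, and put $K'=I'\setminus(J'\cup M)$. Then $J\subseteq J'$, $K\subseteq K'$, and no link joins $J'$ to $K'$. Theorem 1(c) gives $J'\perp K'/M$. □

*Proof of Theorem 4.* We verify (5.3). Let $j,k$ not be $c$-linked, with $\tau_j\le\tau_k=u$, and put $L_0=I_{\le u}\setminus\{j,k\}$. Then $j\perp k/L_0$ by (3.1). Take distinct factors $l_1,\dots,l_n$ later than $u$, in temporal order, and put $L_m=L_0\cup\{l_1,\dots,l_m\}$.

Suppose $j\perp k/L_{m-1}$. Since $l_m\perp_cj$ or $l_m\perp_ck$, (3.1) gives
$$l_m\perp j/L_{m-1}\cup\{k\}\quad\text{or}\quad l_m\perp k/L_{m-1}\cup\{j\}.$$
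In either case contraction and weak union yield $j\perp k/L_m$. The sets $L_n$ so obtained form an upward directed family with union $I\setminus\{j,k\}$. □

For shieldability we need a substitute for induction over time. The next lemma is a version of Hausdorff's condensation argument; cf. Rosenstein (1982). A *segment* is a downward closed subset of $T$.

LEMMA 2. Let $T$ be scattered. Let $\preceq$ be a reflexive and transitive relation on segments, contained in $\subseteq$, such that:

(i) $T_{<t}\preceq T_{\le t}$ for all $t$;

(ii) if $C\preceq D_\alpha$ for a nonempty family $(D_\alpha)$, then $C\preceq\bigcup D_\alpha$;

(iii) if $C_\alpha\preceq D$ for a nonempty family $(C_\alpha)$, then $\bigcap C_\alpha\preceq D$.

Then $C\preceq D$ whenever $C\subseteq D$.

*Proof.* Call two segments equivalent if $C\preceq D$ for all $C\subseteq D$ lying weakly between them. This is an equivalence relation whose classes are intervals in the chain of segments. By (ii) and (iii), each class contains its union and its intersection. By (i), $T_{<t}$ and $T_{\le t}$ belong to one class $[t]$.

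Suppose there are two classes. Let $C$ be the greatest member of the lower one and $D$ the least member of the upper one. For $t\in D\setminus C$, the class $[t]$ lies strictly between the two. So the classes of the form $[t]$ are densely ordered, and there are at least two of them. Choosing one $t$ for each gives a dense suborder of $T$, and hence a copy of the rationals. Therefore there is only one class. □

Fix a set $K$ of factors. For a segment $C$ write $E_C=E(\,\cdot\mid K_C)$, and put $\Delta_t=E_{T_{\le t}}-E_{T_{<t}}$. The $\Delta_t$ are mutually orthogonal projections in $L^2(P)$. The *gaps* of a finite set $F=\{t_1<\dots<t_n\}$ are the pairs
$$(\emptyset,T_{<t_1}),\ (T_{\le t_1},T_{<t_2}),\ \dots,\ (T_{\le t_n},T).$$
Put
$$\Gamma_Ff=\sum_{\text{gaps }(C,D)}(E_D-E_C)f=E_Tf-Ef-\sum_{t\in F}\Delta_tf.$$
As $F$ increases, the projections $\Gamma_F$ converge strongly to a projection $\Gamma$. Say that $K$ has *complete innovations* iff $\Gamma=0$. In that case $f=Ef+\sum_t\Delta_tf$ for every $f\in L^2(\mathfrak A_K)$.

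LEMMA 3. Every set of factors has complete innovations if

(a) $P$ is separated and $T$ is scattered, or

(b) $P$ is strongly indeterministic and all factors are finite-valued.

The role of scatteredness was suggested to me by Larson's (1985) theorem on triangular factorization along countable nests. The asymptotic independence established in (b) has an operator-algebraic relative in Araki and Woods (1966). Neither result is used in the proof.

*Proof.* We may assume $K=I$.

(a) If $f$ is in the range of $\Gamma$, then $Ef=0$, $E_Tf=f$, and $\Delta_tf=0$ for all $t$. For $C\subseteq D$ let $C\preceq D$ mean $E_Cf=E_Df$. Condition (i) of Lemma 2 is clear, (ii) follows from martingale convergence, and (iii) from downward convergence and Theorem 1(b). Hence $f=E_Tf=E_\emptyset f=0$.

(b) For disjoint $J,L$ put $\beta(J,L)=\|P_J\otimes P_L-P_{J\cup L}\|$, in total variation norm. This is the supremum of its values on finite subsets of $J$ and $L$.

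*First step: for each $\varepsilon>0$ there is a finite $H\subseteq I$ such that $\beta(J,L)\le\varepsilon$ for all disjoint $J,L\subseteq I\setminus H$.* Otherwise there are pairwise disjoint finite sets $J_1,L_1,J_2,L_2,\dots$ with $\beta(J_n,L_n)>\varepsilon$. Put $J=\bigcup J_n$ and $L=\bigcup L_n$, and let $g$ be the density of $P_J\otimes P_L$ with respect to $P_{J\cup L}$. With $N_n=\bigcup_{m\ge n}(J_m\cup L_m)$ we have
$$\beta(J_n,L_n)=E\,|E(g\mid J_n\cup L_n)-1|\le E\,|E(g\mid N_n)-1|.$$
Since $\bigcap N_n=\emptyset$, the right side tends to 0 by Theorem 1(a) and (b). This is a contradiction.

*Second step: $\beta(G,I\setminus G)\to0$ as $G$ increases through the finite subsets of $I$.* Take $\varepsilon$ and $H$ as above, and a finite $G\supseteq H$. Consider the kernel which extends values of $I\setminus H$ by drawing $H$ from its conditional distribution given $G\setminus H$. It takes $P_{G\setminus H}\otimes P_{I\setminus G}$ to $P_G\otimes P_{I\setminus G}$, and it takes $P_{I\setminus H}$ to some measure $P'$. Kernels do not increase the total variation norm, so $\beta(G,I\setminus G)\le\varepsilon+\|P'-P\|$. Summing over the finitely many atoms $B$ of $\mathfrak A_H$, martingale convergence gives
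$$\|P'-P\|=\sum_BE\,|P(B\mid G\setminus H)-P(B\mid I\setminus H)|\to0.$$

*Third step.* Let $A\in\mathfrak A_G$ with $G$ finite, and write $P_G\otimes P_{I\setminus G}=(1+h)P$, so that $E|h|=\beta(G,I\setminus G)$. Under this measure, the conditional probability of $A$ given $I_C$ is $v_C=P(A\mid G_C)\in[0,1]$. Bayes' formula gives $E_C(1_A(1+h))=v_CE_C(1+h)$, $P$-a.s. If $F$ contains the times of $G$, then $v_C=v_D$ for every gap $(C,D)$. Therefore
$$\Gamma_F1_A=\sum_{\text{gaps}}v_C(E_D-E_C)h-\sum_{\text{gaps}}(E_D-E_C)(1_Ah).$$

By Burkholder (1966), there is an absolute constant $c$ such that, for every martingale $Z_0,\dots,Z_n$, all predictable multipliers $|w_m|\le1$, and all $\lambda>0$,
$$\lambda\,P\Big(\Big|\sum_{m=1}^nw_m(Z_m-Z_{m-1})\Big|>\lambda\Big)\le c\,E|Z_n|.$$
Both sums above are of this form, with multiplier 0 at the steps from $T_{<t}$ to $T_{\le t}$ for $t\in F$. Hence
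$$P(|\Gamma_F1_A|>2\lambda)\le 2c\,\beta(G,I\setminus G)/\lambda.$$
Keeping $A$ fixed, let first $F$ and then $G$ increase. This gives $\Gamma1_A=0$. These indicators span a dense subspace of $L^2(P)$, so $\Gamma=0$. □

*Proof of Theorem 5.* By Lemma 1 it suffices to verify (5.3). Let $j,k$ not be $s$-linked, with $\tau_j\le\tau_k=u$, and put $K=I\setminus\{j,k\}$. For a segment $C$ containing $u$, let $S(C)$ be the statement $j\perp k/K_C$. We know $S(T_{\le u})$ and want $S(T)$.

For $t>u$, split $I_{=t}$ into its connected components under $\to_s$. Let $U$ be the union of those receiving an arrow from $j$, and put $V=I_{=t}\setminus U$. There is no arrow between $U$ and $V$, none from $j$ to $V$, and none from $k$ to $U$. Theorem 1(c) gives $U\perp V\cup\{k\}/I_{<t}\setminus\{k\}$ and $V\perp U\cup\{j\}/I_{<t}\setminus\{j\}$. In particular,

(5.4) $U\perp k/K_{<t}\cup\{j\}$ and $V\perp j/K_{<t}\cup U\cup\{k\}$.

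*Cases (a) and (b).* With $\mathrm H$ denoting conditional entropy, put
$$\varphi(C)=\mathrm H(j\mid K_C)+\mathrm H(k\mid K_C)-\mathrm H(j,k\mid K_C).$$
This conditional mutual information is nonnegative and vanishes iff $S(C)$ holds. It also equals $\mathrm H(k\mid K_C)-\mathrm H(k\mid K_C\cup\{j\})$. Adding $U$ to $K_{<t}$ cannot increase the first term of this difference and, by (5.4), does not change the second. The symmetric argument applies when $V$ is added next. So $\varphi(T_{\le t})\le\varphi(T_{<t})$, as in the familiar argument about public communication (Maurer (1993)). For every finite $F$ containing $u$ it follows that
$$\varphi(T)\le\sum_{\text{gaps}}|\varphi(D)-\varphi(C)|.$$

Now $\varphi$ is a finite signed sum of terms $e(C)=E\,\psi(E_C1_A)$, where $\psi(x)=x\log x$, $A\in\mathfrak A_{\{j,k\}}$, and $E_C$ refers to $K$. Each $e$ is nondecreasing by Jensen's inequality. So it suffices to show that $\sum_{\text{gaps}}(e(D)-e(C))\to0$ as $F$ increases.

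For $\eta>0$ put $\psi_\eta(x)=\psi(x+\eta)$ on $[0,1]$. Since $\psi_\eta''\le1/\eta$, the contribution of $\psi_\eta$ to this sum is at most $\|\Gamma_F1_A\|_2^2/(2\eta)$, which tends to 0 by Lemma 3. The remainder $\psi-\psi_\eta$ is convex. Its contribution is therefore at most its total increment from $\emptyset$ to $T$, and so at most $2\sup|\psi-\psi_\eta|$. This tends to 0 with $\eta$. Hence $\varphi(T)=0$.

*Case (c).* We apply Lemma 2 to $T_{>u}$, identifying its segments with the segments of $T$ containing $u$. For $C\subseteq D$, let $C\preceq D$ mean: for every $\mathfrak A_{I_C}$-measurable probability density $f$, if $S(C)$ holds under $fP$, then so does $S(D)$. This relation is reflexive and transitive, and it satisfies (ii) by the last rule listed in Section 2.

For (i), let $f$ be $\mathfrak A_{I_{<t}}$-measurable. Passing to $fP$ does not change conditional probabilities given any superset of $I_{<t}$. So (5.4) holds under $fP$. Contraction and weak union then lead from $j\perp k/K_{<t}$ to $j\perp k/K_{<t}\cup U$, and from there to $j\perp k/K_{\le t}$.

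For (iii), let $C_\alpha\preceq D$ and $C=\bigcap C_\alpha$. Let $f$ be an $\mathfrak A_{I_C}$-measurable density such that $S(C)$ holds under $fP$. Write $P_{I_C}\otimes P_{I\setminus I_C}=gP$ and put $g_\alpha=E(g\mid I_{C_\alpha})$. The marginal of $fg_\alpha P$ on $I_{C_\alpha}$ is
$$(fP)_{I_C}\otimes P_{I_{C_\alpha}\setminus I_C}.$$
So $fg_\alpha$ is a density under which $S(C_\alpha)$ holds, and hence $S(D)$ holds under it too. By Theorem 1(b), $g_\alpha\to E(g\mid I_C)=1$ in mean. By Scheffé's lemma, some sequence $Q_n$ of the measures $fg_\alpha P$ converges to $Q=fP$ in total variation.

Such limits preserve conditional independence (Lauritzen (2024)); here is the short argument. For any σ-algebra $\mathfrak B$ and $[0,1]$-valued versions $p_n=Q_n(A\mid\mathfrak B)$ and $p=Q(A\mid\mathfrak B)$,
$$\int|p_n-p|\,dQ=\int\operatorname{sgn}(p_n-p)\,(p_n-1_A)\,d(Q-Q_n)\le\|Q-Q_n\|.$$
For $A\in\mathfrak A_{\{j\}}$, the same $p_n$ serves for conditioning on $K_D$ and on $K_D\cup\{k\}$. So the two limits agree, and $S(D)$ holds under $Q$.

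Lemma 2 now gives $T_{\le u}\preceq T$, and $f=1$ yields $S(T)$. □

*Proof of Theorem 6.* (a) ⇒ (d) is Theorem 5(c), (d) ⇒ (c) was noted after Definition 3, and (b) ⇒ (c) follows from Theorem 1(a).

(a) ⇒ (b). Let $X$ be a block of a $\perp_s$-partition and $Y=I\setminus X$. No arrow $\to_s$ joins different blocks, so Theorem 2 gives
$$X_{=t}\perp Y_{\le t}/X_{<t}\quad\text{and}\quad Y_{=t}\perp X_{\le t}/Y_{<t}\qquad\text{for all }t.$$
Let $f\in L^2(\mathfrak A_X)$ and $g\in L^2(\mathfrak A_Y)$, and let $\Delta^X_t$ and $\Delta^Y_t$ be the projections belonging to $X$ and $Y$. The first statement gives $E(\Delta^X_tf\mid X_{<t}\cup Y_{\le t})=0$. So $\Delta^X_tf$ is orthogonal to $\Delta^Y_ug$ for $u\le t$. The second gives the same for $t\le u$. By Lemma 3(a), $f-Ef$ and $g-Eg$ are the sums of these terms, and hence are orthogonal. Thus $X\perp Y$.

(c) ⇒ (a). If $T$ is not scattered, it contains a copy of $\{0\}\cup W$, where $W=\mathbb Q\cap(0,1)$. We construct a counterexample with these times.

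*The construction.* Fix a bijection $\nu:W\to\{1,2,\dots\}$. At each time $q\in W$ there is one factor, also called $q$, with value $(\xi_{q,r})_{r\in W}\in[0,1)^W$. Call $(\xi_{q,r})_{q\in W}$ the *column* $r$. Put
$$a_{q,r}=\begin{cases}1&\text{if }\nu(q)\le\nu(r),\\2^{-\nu(q)}&\text{otherwise,}\end{cases}\qquad z_r=\xi_{r,r}+\sum_{q<r}a_{q,r}\,\xi_{q,r}\pmod 1.$$
The series converges for each $r$.

For $R\subseteq W$ and $\theta\in\{0,1\}$, define a law $\mu_{R,\theta}$ as follows. The entries $\xi_{r,r}$ with $r\in R$ are determined by $z_r=\theta/2$, and all other entries are independent and uniform. Thus the columns are independent, and $z_r$ is uniform for $r\notin R$.

Let $\sigma$, $N$, and $\theta$ be independent. Here $\sigma$ is uniform on $(0,1)$, $N$ takes each value in $\{1,2,\dots,\infty\}$ with positive probability, and $\theta$ is a fair bit. Put $r_0=1$, and let $r_n$ be the $\nu$-first rational in $(\sigma,\min(r_{n-1},\sigma+1/n))$. Then $r_n$ decreases strictly to $\sigma$. Put $R=\{r_n:n\ge N\}$, which is empty for $N=\infty$, and let $\mu$ be the resulting mixture of the $\mu_{R,\theta}$.

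Finally, place at time 0 a binary factor $k$, obtained by flipping $\theta$ independently with probability $1/3$. Let $P$ be the joint law of $k$ and the factors in $W$. The variables $\sigma,N,\theta$ are not factors.

*The blocks $\{k\}$ and $W$ form a $\perp_s$-partition, but not a $\perp$-partition.* Almost surely, $r\in R$ iff $z_r\in\{0,1/2\}$, and in that case $\theta=2z_r$. Fix $t\in W$, and let $B_t$ be the event that $R$ has a member $\le t$. Since $R$ has no least member, $B_t$ is also the event that it has a member $<t$. So $1_{B_t}$ and $\theta1_{B_t}$ are a.s. functions of $W_{<t}$.

Given any values of $\sigma,N,\theta$ outside $B_t$, the entries of the factors in $W_{\le t}$ are independent and uniform. Moreover, $\theta$ is independent of $B_t$. Hence
$$P(\theta=1\mid W_{\le t})=\theta1_{B_t}+\tfrac12(1-1_{B_t}).$$
Consequently $P(k=1\mid W_{\le t})=\frac13\big(1+P(\theta=1\mid W_{\le t})\big)$ is a function of $W_{<t}$. This means $W\perp_sk$, and $k\perp_sW$ is trivial. On the other hand, $P(k=1\mid W)$ is $1/3$ or $2/3$ on the nonnull event $R\ne\emptyset$, whereas $P(k=1)=1/2$.

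*$P$ is strongly indeterministic.* The measure $P$ has a density between $2/3$ and $4/3$ with respect to the product of $\mu$ and a fair coin. Strong indeterminism survives the addition of an independent factor and the passage to an equivalent measure. By marginalization, it therefore suffices to show $\mu_K\otimes\mu_L\ll\mu$ when $K$ and $L$ are nonempty and partition $W$.

Put $C(K)=\{r\in W:W_{\le r}\subseteq K\}$. I claim that for almost all $(\sigma,N,\theta)$,

(5.5) $(\mu_{R,\theta})_K\ll(\mu_{R\cap C(K),\theta})_K$.

Both sides are products over the columns. They differ only in the columns $r\in R\setminus C(K)$, where the right side is uniform. Consider such a column on the left side. If $r\in L$, the constrained entry is omitted, so the marginal is uniform. If $r\in K$, there is some $q<r$ in $L$. Given all entries of the column except $\xi_{q,r}$ and $\xi_{r,r}$, the latter is uniform on an arc of length $a_{q,r}$ modulo 1. So the marginal is absolutely continuous with respect to the uniform law, and it is exactly uniform if $a_{q,r}=1$ for some such $q$.

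It remains to see that only finitely many of these marginals fail to be uniform. Almost surely $\sigma\ne\inf L$. If $\sigma<\inf L$, then $R\setminus C(K)$ is finite. If $\sigma>\inf L$, fix $q\in L$ with $q<\sigma$. Then $q<r$ for all $r\in R$, and $a_{q,r}=1$ for all but finitely many of them. This proves (5.5), and the same holds with $L$ in place of $K$.

The sets $C(K)$ and $C(L)$ are disjoint and downward closed in $W$, so one of them is empty, say $C(L)$. Then (5.5) for $L$ gives $\mu_L\ll\lambda_L$, where $\lambda_L$ is the uniform product law. Let $\mu'$ be the mixture of the $\mu_{R\cap C(K),\theta}$. By (5.5), $\mu_K\ll\mu'_K$. The constraints belonging to $r\in C(K)$ involve only factors in $K$, so $\mu'=\mu'_K\otimes\lambda_L$. Thus $\mu_K\otimes\mu_L\ll\mu'$.

Lastly, $\mu'\ll\mu$. Indeed, a $\mu$-null event is $\mu_{R,\theta}$-null for almost all $\sigma$ and for *all* values of $N$ and $\theta$. And $R\cap C(K)$ is the set $R$ belonging to the same $\sigma$ and a possibly different value of $N$. So $P$ is strongly indeterministic, and (c) fails. □
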